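# The number of exchanges in correcting an apportionment by inverse optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawane, Nagano, and Izunaga evaluate an apportionment of $K$ seats among $n$ regions by solving an inverse optimization problem. Its optimal weights classify regions as favored or disfavored, and moving seats from the former to the latter gives a finite correction procedure. We ask how long this procedure can run. For every divisor method, it stops after $O(nK\log n)$ exchanges, however they are chosen. For the Adams method and $n^{1+\eta}\le K\le n^{2-\eta}$ with fixed $\eta>0$, this bound is tight, including the logarithm. The weights are essential for this result. If an exchange is only required to improve the objective function of the divisor method, then the worst-case exponent of $K$ is exactly $3/2$. This also determines the exponent of the number of jobs in better-response dynamics for unit jobs on related machines.

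## 1. Introduction

Divisor methods allocate the seats of a parliament by rounding scaled populations [1]. Each of them minimizes a separable discrete convex function $F$ [3]. An apportionment in force may differ from the output of the method, for example because the populations have changed. It can then be corrected by *exchanges*, each of which moves one seat from one region to another.

Kawane, Nagano, and Izunaga [5] proposed to select exchanges by inverse optimization. They compute the weights of average one that are closest to $\mathbf 1$ in the $\ell_1$-norm and make the current apportionment optimal. They prove that moving a seat from a region of weight less than one to a region of weight greater than one decreases both this distance and $F$. We call such an exchange *guided*. Repeated guided exchanges must terminate, but no bound on their number is given in [5]. The weights are recomputed after every exchange, so a region can receive seats and lose them again many times.

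Two earlier results apply to this process. Shioura [6] showed that steepest descent for an M-convex function follows a shortest path to a minimizer, which settles the best case. For arbitrary exchanges that decrease $F$, which we call *improving*, the ranking argument of Ieong et al. [4] for singleton congestion games gives the bound $nK^2$. Improving exchanges for the Adams method are also the better responses of unit jobs on related machines, a model studied by Even-Dar, Kesselman, and Mansour [2]. We know of no earlier lower bound of larger order than $nK$ for that model.

We ask how many guided exchanges are possible, and whether the weights give a better guarantee than descent of $F$ alone. Our results are the following.

- For every divisor method, at most $72nK(1+\ln n)$ guided exchanges are possible (Theorem 1).
- For the Adams method, the worst case is $\Theta(nK\log n)$ whenever $n^{1+\eta}\le K\le n^{2-\eta}$ (Theorem 2 and Corollary 1).
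- For every divisor method, there can be $nK^{3/2-o(1)}$ improving exchanges, already with $n=K^{o(1)}$ (Theorem 3). Their number is always $O(n^{5/2}K^{3/2}\log K)$ (Theorem 4).

Section 2 recalls the optimal weights. Sections 3 and 4 treat guided and improving exchanges, respectively. Section 5 states the consequence for load balancing, and Section 6 lists the remaining gaps.

## 2. Preliminaries

### 2.1. Divisor methods and optimal weights

Let $N=\{1,\dots,n\}$ be the set of regions, with populations $p_i>0$, and let $K\ge n\ge2$. Let $\mathcal X_+$ be the set of positive integer vectors with sum $K$. We write $u^+=\max\{u,0\}$, and $e_i$ is the $i$th unit vector.

A *divisor criterion* is a strictly increasing function $d$ on the nonnegative integers with $k\le d(k)\le k+1$. The corresponding method minimizes
$$F(x)=\sum_{i\in N}\sum_{k=0}^{x_i-1}\frac{d(k)}{p_i}.$$
The Adams method has $d(k)=k$. For a positive integer vector $x$, not necessarily of sum $K$, and for $\lambda>0$, put
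$$a_i=\frac{d(x_i-1)}{p_i},\qquad b_i=\frac{d(x_i)}{p_i},\qquad v_i(\lambda)=\Bigl(\frac{\lambda}{b_i}-1\Bigr)^+-\Bigl(1-\frac{\lambda}{a_i}\Bigr)^+,$$
where $\lambda/0=+\infty$. Each $v_i$ is continuous, nondecreasing, and piecewise linear. Let $V_x=\sum_i v_i$.

For $x\in\mathcal X_+$, the inverse problem of [5] minimizes $\sum_i|w_i-1|$ over $w\ge0$ and $\lambda$, subject to $\sum_iw_i=n$ and $a_iw_i\le\lambda\le b_iw_i$ for all $i$. Its optimal value is denoted by $\mathrm{OPT}(x)$.

**Lemma 1** ([5, Lemma 2, Theorems 2 and 3, Corollary 1]). *Let $x\in\mathcal X_+$.*

1. *$\mathrm{OPT}(x)=0$ if and only if $\max_ia_i\le\min_ib_i$, that is, if and only if the divisor method yields $x$.*
2. *If $\mathrm{OPT}(x)>0$, then $V_x$ is strictly increasing and has a unique zero $\lambda(x)$. The unique optimal weights are $w_i^*=1+v_i(\lambda(x))$.*
3. *If $w_i^*<1<w_j^*$ and $x_i\ge2$, then $\mathrm{OPT}(x-e_i+e_j)<\mathrm{OPT}(x)$.*

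We call $\lambda(x)$ the *threshold*. If $\mathrm{OPT}(x)>0$, then
$$\delta(x):=\frac{\mathrm{OPT}(x)}2=\sum_i\Bigl(\frac{\lambda(x)}{b_i}-1\Bigr)^+=\sum_i\Bigl(1-\frac{\lambda(x)}{a_i}\Bigr)^+<n-1. \tag{1}$$

### 2.2. Guided and improving exchanges

An *exchange* $i\to j$ replaces $x\in\mathcal X_+$ by $x-e_i+e_j$, where $x_i\ge2$. We call $i$ the donor and $j$ the recipient. The exchange is *improving* if $b_j<a_i$, and *guided* if $w_i^*<1<w_j^*$. By Lemma 1, it is guided if and only if $\mathrm{OPT}(x)>0$ and $b_j<\lambda(x)<a_i$, or equivalently
$$V_x(b_j)<0<V_x(a_i). \tag{2}$$
Let $T_d(n,K)$ and $\widehat T_d(n,K)$ be the maximum lengths of sequences of guided and of improving exchanges, respectively. The maxima are over all populations and all initial apportionments in $\mathcal X_+$.

We give each region $i$ a *slot* $(i,k)$ of *price* $d(k-1)/p_i$ for every $k\ge1$. Its seats occupy the slots with $k\le x_i$. An improving exchange moves a seat to a cheaper slot, so no seat visits a slot twice. This is the observation behind the bound of [4].

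**Example 1.** Take the Adams method, $p=(10,50,60)$, and $x=(2,2,2)$. The Adams apportionment $(1,2,3)$ is one exchange away. However, $w^*=(6,15,18)/13$, so the exchange $1\to2$ is guided. After it, $w^*=(1,10/11,12/11)$, and region 2 must pass the seat on to region 3.

**Remark 1.** Suppose that $d(0)=0$. Choosing a donor of smallest weight and a recipient of largest weight is steepest descent for $F$. By [6], the number of exchanges is then half the $\ell_1$-distance to a nearest minimizer.

## 3. Guided exchanges

### 3.1. Upper bound

Consider a guided sequence $x^0,\dots,x^T$. For $t<T$, write $\lambda_t=\lambda(x^t)$ and $\delta_t=\delta(x^t)$. The threshold can move in both directions, but every decrease forces a proportional decrease of $1+\delta_t$.

**Lemma 2.** $\displaystyle\sum_{t=0}^{T-2}\Bigl(\ln\frac{\lambda_t}{\lambda_{t+1}}\Bigr)^+\le\ln(1+\delta_0)$.

*Proof.* Suppose that $\lambda_{t+1}<\lambda_t$, and let $a_k,b_k$ refer to $x^t$. After the exchange $i\to j$, the $b$-value of $i$ is $a_i>\lambda_t$, and that of $j$ has increased. Hence (1) gives
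$$0<\delta_{t+1}\le\sum_{k\in J}\Bigl(\frac{\lambda_{t+1}}{b_k}-1\Bigr),\qquad J=\{k\mid b_k<\lambda_{t+1}\}.$$
In particular $|J|\ge1$, and therefore
$$\frac{1+\delta_{t+1}}{\lambda_{t+1}}\le\sum_{k\in J}\frac1{b_k}-\frac{|J|-1}{\lambda_{t+1}}\le\sum_{k\in J}\frac1{b_k}-\frac{|J|-1}{\lambda_t}\le\frac{1+\delta_t}{\lambda_t}.$$
Thus the $t$th term of the sum is at most $\ln(1+\delta_t)-\ln(1+\delta_{t+1})$. By Lemma 1(3), this also holds when $\lambda_{t+1}\ge\lambda_t$. Summing proves the claim. ∎

Small oscillations of the threshold can still permit many exchanges. We therefore count large and small changes of the $x_i$ separately.

**Theorem 1.** *For every divisor criterion, a guided sequence starting at $x^0$ has length at most*
$$72nK\bigl(1+\ln(1+\mathrm{OPT}(x^0)/2)\bigr)\le72nK(1+\ln n).$$

*Proof.* Keep a marker $y_i$ for each region, initially equal to $x_i^0$. Whenever an exchange makes $|x_i-y_i|=3$, *reset* $y_i$ to $x_i$. Between exchanges we have $|x_i-y_i|\le2$, $y_i\ge1$, and $\sum_i(y_i-1)\le2K$. Let $R^+$ and $R^-$ count the upward and downward resets. Since $3(R^+-R^-)\le2n$, we have $R^+\le R^-+n$.

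*Number of resets.* Consider
$$\Psi=\sum_i(y_i-1-\lambda p_i)^+,$$
which is initially at most $K$. In each step we first perform the exchange $i\to j$ and its resets with $\lambda=\lambda_t$, and then update $\lambda$.

Before the exchange, $x_j\le d(x_j)<\lambda p_j$. A reset of $y_j$ to $x_j+1$ therefore leaves its term equal to zero. Also $x_i\ge d(x_i-1)>\lambda p_i$. A reset of $y_i$ changes it from $x_i+2$ to $x_i-1$. Its term was greater than one, so $\Psi$ drops by at least one.

An increase of $\lambda$ does not increase $\Psi$. If $\lambda$ decreases to $\lambda'$, then the $i$th term grows by
$$\min\{y_i-1,\lambda p_i\}-\min\{y_i-1,\lambda'p_i\}\le(y_i-1)\Bigl(1-\frac{\lambda'}\lambda\Bigr)\le(y_i-1)\ln\frac\lambda{\lambda'}.$$
By Lemma 2,
$$R^-\le K+2K\ln(1+\delta_0). \tag{3}$$

*Number of exchanges.* Call a slot $(i,k)$ *near* if $y_i-2\le k\le y_i+3$. There are at most $6n$ near slots, and every exchange uses two of them. An *inversion* is a pair of near slots, one occupied and one vacant, in which the occupied slot has the higher price.

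Initially there are at most $9n^2$ inversions. An exchange destroys the inversion formed by its two slots, and does not increase the number of inversions containing any third slot. A reset makes at most three new slots near, so it creates at most $18n$ inversions. Consequently,
$$T\le9n^2+18n(R^++R^-)\le27n^2+36nR^-.$$
The theorem follows from (1), (3), and $n\le K$. ∎

### 3.2. Lower bound for the Adams method

In this subsection $d(k)=k$. We first show how one guided exchange can be split into many.

Fix a set $C$ of $m$ regions. An exchange $i\to j$ at $x$, with $i,j\notin C$, is *balanced* if there is $\mu\in(b_j,a_i)$ such that
$$a_k=\mu\quad(k\in C)\qquad\text{and}\qquad V_{x+e_j}(\mu)=0.$$

**Lemma 3.** *If a guided sequence contains $R$ balanced exchanges, then a perturbation of the populations in $C$ admits a guided sequence of length at least $mR$.*

*Proof.* Write $C=\{1,\dots,m\}$, and multiply $p_k$ by $1+\varepsilon^k$ for $k\in C$. The inequalities (2) are strict, so all original exchanges remain guided for small $\varepsilon>0$. Replace each balanced exchange $i\to j$ by
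$$1\to j,\quad2\to1,\quad\dots,\quad m\to m-1,\quad i\to m.$$
The net effect is unchanged. We verify (2) for these exchanges. Put $\gamma_k=\mu/(1+\varepsilon^k)$ for $k\le m$, and $\gamma_{m+1}=\mu$.

For $\varepsilon=0$ we have $V_x(b_j)<0$. Since $b_j<\mu$, we also have $V_x(\mu)>V_{x+e_j}(\mu)=0$. By continuity, $1\to j$ is guided for small $\varepsilon$.

After $k$ of the exchanges, where $1\le k\le m$, the apportionment is $z=x+e_j-e_k$. Let $W$ be the sum of the terms of $V_z$ outside $C$. This function is independent of $\varepsilon$, is Lipschitz, and satisfies $W(\mu)=0$. It is strictly increasing on $(0,\mu]$, because $a_i>\mu$.

The next recipient is $k$, with $b_k=\gamma_k$. At $\gamma_k$, no term from $C$ is positive, so $V_z(\gamma_k)\le W(\gamma_k)<0$. On the other hand,
$$V_z(\gamma_{k+1})=W(\gamma_{k+1})+\Bigl(\frac{\gamma_{k+1}}{\gamma_k}-1\Bigr)-\sum_{l=k+2}^m\Bigl(1-\frac{\gamma_{k+1}}{\gamma_l}\Bigr)=\varepsilon^k+O(\varepsilon^{k+1})>0.$$
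The next donor has $a$-value at least $\gamma_{k+1}$, which gives (2). Finitely many conditions are involved, so one sufficiently small $\varepsilon$ satisfies all of them. ∎

To apply Lemma 3, we need many exact equalities $V_{x+e_j}(\mu)=0$ with only $n$ populations at our disposal. They will come from the identity
$$2p\Bigl(\frac1y-\frac1{y+1}\Bigr)=4p\Bigl(\frac1{2y}-\frac1{2y+2}\Bigr). \tag{4}$$
It shows that two donors of population $p$ can exactly offset one recipient of population $4p$. We then halve the threshold, turn the recipients into donors, and repeat.

**Theorem 2.** *Let $H\ge1$ be an integer and $M=2^H$. If*
$$60M^2n\le K\le\frac{n^2}{1600M^{10}},$$
*then $T_{\rm Adams}(n,K)\ge nKH/800$.*

*Proof.* *Parameters.* Let $r$ be the largest power of two not exceeding $n/(200M^4)$, and let $\ell$ be the largest power of two not exceeding $K/(100r)$. Since $n/(400M^4)<r\le n/(200M^4)$, the hypotheses give
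$$M\le\ell\le r/M^2,\qquad K/200\le r\ell\le K/100.$$
Put $\ell_f=2^f\ell$, $E=18rM^3$, and $B=5EM$. For $1\le g\le H$, put
$$\mu_g=2^{-g},\qquad B_g=\mu_g\bigl(B+(H+1-g)E\bigr),$$
and let $B_{H+1}=0$. The $B_g$ are integers. Since $H\le M/2$, we have $B_1\le0.55B$.

*The instance.* We use the following regions. The populations $\tau_g\in(0,1]$ are chosen later.

| Type | Number of regions | Population | Initial seats of each |
|---|---|---|---|
| family $0$ | $r$ | $10\ell$ | $8\ell$ |
| family $f$, $1\le f\le H$ | $r/2^f$ | $10\cdot2^f\ell_f$ | $6\ell_f/M$ |
| reserve | $1$ | $1$ | $12r\ell+2$ |
| ballast group $g$, $1\le g\le H$ | $B_g-B_{g+1}$ | $\tau_g$ | $2$ |
| set $C$ | $m$ | $M$ | $M/2+1$ |
| anchor | $1$ | $BK_0$ | $K_0$ |

Here $m$ and $K_0$ bring the totals to $n$ regions and $K$ seats. There are at most $2r+2+B_1\le n/2$ regions outside $C$, so $m\ge n/2$. There are at most $25r\ell+nM\le K/2$ seats outside the anchor, so $K_0\ge K/2$.

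*The sequence.* For $g=1,\dots,H$, phase $g$ consists of three steps.

1. If $g\ge2$, every region of ballast group $g-1$ gives one seat to the anchor.
2. The regions of $C$ give seats to the anchor until each has $M\mu_g+1$. The donor is always one with the most seats.
3. Seats move from the families $f<g$ and the reserve to family $g$, as follows.

Step 3 is specified by a list of donors and a list of recipients, whose $t$th entries form its $t$th exchange. Put $k=\ell_{g-1}$. Since $k$ divides $r/2^g$, we can split families $g-1$ and $g$ into blocks. Each block has $k$ pairs of regions $s=1,\dots,k$ from family $g-1$, and $k$ regions $t=1,\dots,k$ from family $g$. Both lists have four consecutive parts.

- **(a)** Each region of family $g$ is raised to $6\ell_g=12k$ seats. Each region of a family $f\le g-2$ gives half of its seats and is left with $6\ell_f2^{f+1-g}$. The reserve supplies the difference, which is $6r\ell(2^{1-g}-1/M)>0$.
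- **(b)** In each block, both members of pair $s$ go from $8k$ to $7k+s$ seats. Region $t$ goes from $12k$ to $14k-2t$ seats.
- **(c)** For each block and each $(s,t)$ in lexicographic order, there is an *event*. With $y=7k+s-t-1$, both members of pair $s$ go from $y+2$ to $y+1$ seats, and region $t$ goes from $2y$ to $2y+2$ seats.
- **(d)** In each block, both members of pair $s$ go from $6k+s$ to $6k$ seats. Region $t$ goes from $16k-2t$ to $16k=8\ell_g$ seats.

In each part the two lists have equal length. Finally, we move one entry of the reserve to the end of the donor list.

The reserve gives fewer than $12r\ell$ seats over all phases, so it always keeps at least two. The seat counts above show that every exchange $i\to j$ of Step 3 satisfies
$$b_j\le0.8\mu_g,\qquad a_i\ge1.2\mu_g. \tag{5}$$

*Two estimates.* Let $\alpha$ be the population of the anchor divided by its current number of seats. The anchor receives at most $nM\le K_0/(30M)$ seats, so
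$$B-E/6\le\alpha\le B. \tag{6}$$
Let $\rho(\lambda)$ be $-1$ plus the sum of the $v_i(\lambda)$ over all families and the reserve. A region of family $f$ always has at least $6\ell_f/M$ seats. For $\lambda\le1$, it thus has $|v_i(\lambda)|\le\max\{1,p_i/x_i\}\le2^{f+1}M$. Hence
$$|\rho(\lambda)|\le2rM(H+1)+2\le3rM^2=\frac E{6M}\qquad(\lambda\le1). \tag{7}$$

Let $\theta_g$ be the total population of the ballast groups $g,\dots,H$, with $\theta_{H+1}=0$. For $\lambda\le1$, a ballast region of population $\tau$ contributes $\lambda\tau-1$ while it has two seats, and zero afterwards. During Steps 2 and 3 of phase $g$, the sum of the terms outside $C$ is therefore
$$W(\lambda)=\lambda(\alpha+\theta_g)-B_g+\rho(\lambda)\qquad(0.8\mu_g\le\lambda\le1). \tag{8}$$

*Choice of the ballast populations.* Phase $g$ has $r\ell/2$ events. For each event, consider the exchange $i\to j$ that uses its second recipient entry, and let $x$ be the apportionment before that exchange. Because one reserve entry was postponed, $x+e_j$ is the vector obtained by completing parts (a) and (b) and all events up to this one, except that the reserve has one extra seat.

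By (4), an event leaves $\rho(\mu_g)$ unchanged. Thus $\alpha$ and $\rho(\mu_g)$ have the same values at all these vectors $x+e_j$. These values do not depend on the ballast populations. Using them, prescribe
$$\theta_g=\frac{B_g-\rho(\mu_g)}{\mu_g}-\alpha.$$
By (6) and (7),
$$|\theta_g-(H+1-g)E|\le E/3. \tag{9}$$
Hence $\theta_g-\theta_{g+1}\in[E/3,5E/3]$, whereas $B_g-B_{g+1}\ge B/(2M)=5E/2$. The prescription is therefore realized by
$$\tau_g=\frac{\theta_g-\theta_{g+1}}{B_g-B_{g+1}}\in(0,1].$$
In Step 3, every region of $C$ has $a$-value $\mu_g$. By (8), the exchange selected for each event is now balanced.

*All exchanges are guided.* By (6)–(9), during Steps 2 and 3 of phase $g$,
$$\Bigl|W(\lambda)-(\lambda-\mu_g)\frac{B_g}{\mu_g}\Bigr|<E\qquad(0.8\mu_g\le\lambda\le1).$$
Since $B_g/\mu_g\ge5EM$, on this interval $W(\lambda)$ has the sign of $\lambda-\mu_g$ whenever $|\lambda-\mu_g|\ge1/(5M)$.

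In Step 3, the terms from $C$ are nonpositive below $\mu_g$ and nonnegative above it. Thus $V_x(0.8\mu_g)<0<V_x(1.2\mu_g)$, and (5) gives (2).

In Steps 1 and 2 the recipient is the anchor. Its $b$-value is at most $2/B$, and all other $b$-values are at least $1/(2M^2)$. At the anchor's $b$-value, no term of $V_x$ is positive and the term of the reserve is negative. This is the first inequality in (2).

In Step 2, the donor has $a_i\in[\mu_g+1/M,\,1/2]$, and this is the largest $a$-value in $C$. Hence $V_x(a_i)\ge W(a_i)>0$. In Step 1, the donor has $a_i\ge1$, and
$$V_x(a_i)\ge V_x(1)\ge\alpha+\rho(1)-B_1\ge0.45B-E/3>0.$$

The sequence is thus guided and contains $Hr\ell/2$ balanced exchanges. Lemma 3 gives a guided sequence of length at least $mHr\ell/2\ge nKH/800$. ∎

**Corollary 1.** *Fix $\eta>0$. For $n^{1+\eta}\le K\le n^{2-\eta}$, we have $T_{\rm Adams}(n,K)=\Theta(nK\log n)$.*

*Proof.* For large $n$, apply Theorem 2 with $H=\lfloor(\eta/11)\log_2n\rfloor$, together with Theorem 1. ∎

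## 4. Improving exchanges

### 4.1. Lower bound

Call $x_i/p_i$ the *level* of region $i$. Since $k\le d(k)\le k+1$, an exchange is improving for every $d$ if the donor still has a higher level than the recipient afterwards. We call such an exchange *downhill*.

Let $P,h,T$ be positive integers. A *$(P,h,T)$-cascade* is a set of regions with positive integer populations of total $P$, together with an integer $u\le Ph$. For every integer $z\ge1$, it must admit a schedule with the following properties.

- All its regions start and end at level $z$, and their levels stay in $[z,z+h]$.
- The steps are $u$ inputs of one seat from outside, $u$ outputs of one seat, and downhill exchanges within the set.
- There are at least $T$ steps.

A single region of population one is a $(1,1,1)$-cascade. The next construction uses the same cascade at many different levels.

**Lemma 4.** *For $m\ge2$, a $(P,h,T)$-cascade can be extended by $m$ regions to a $\bigl((6m+1)P,\ 5(m+1)h,\ m^3T\bigr)$-cascade.*

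*Proof.* Add regions $1,\dots,m$ of population $6P$, and put $z_k=z+5kh$. Giving a seat to a region of index at most zero will mean an output. First raise each region $k$ to level $z_k+3h$ by inputs. Then perform the following round $m^2$ times.

1. For $k=1,\dots,m$, raise the old cascade from level $z_{k-1}$ to $z_k$ with $5Ph$ seats from region $k$.
2. For $k=m,\dots,1$, run the old cascade at level $z_k$, with inputs from region $k$ and outputs to region $k-1$. Then lower it to $z_{k-1}$ by giving $5Ph$ seats to region $k-2$.
3. Input $u+5Ph$ seats to region $m$ and $5Ph$ seats to region $m-1$.

Finally, return the new regions to level $z$ by outputs.

In one round, each new region gives $u+5Ph\le6Ph$ seats and receives the same number. So the round restores all levels, and region $k$ stays in $[z_k+2h,z_k+4h]$. This interval lies strictly between $z_k+h$ and $z_{k+1}$. Hence every internal exchange is downhill.

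The old cascade is run $m^3$ times. The number of inputs is at most
$$6Ph\sum_{k=1}^m(5k+3)+11m^2Ph=(26m^2+33m)Ph\le(6m+1)P\cdot5(m+1)h,$$
as required. ∎

**Theorem 3.** *For every divisor criterion, all sufficiently large $K$, and $e^{\sqrt{\ln K}}\le n\le K/2$,*
$$\widehat T_d(n,K)\ge nK^{3/2}e^{-O(\sqrt{\ln K})}.$$

*Proof.* Let $s=\lceil\sqrt{\ln K}\rceil$, and let $m$ be the largest integer with $(70m^2)^s\le K/4$. For large $K$, we have $2\le m\le e^{\sqrt{\ln K}/2}$ and $(280m^2)^s>K/4$. Applying Lemma 4 $s$ times gives a cascade with $sm+1$ regions such that
$$Ph\le K/4,\qquad T=m^{3s}\ge K^{3/2}e^{-O(\sqrt{\ln K})}.$$

Take $q=\lfloor(n-1)/(sm+2)\rfloor\ge ne^{-O(\sqrt{\ln K})}$ copies. Multiply the populations of copy $c$ by $K^{4c}$, for $c=1,\dots,q$. This preserves its downhill exchanges. Add a *store* of population $K^{4c+2}$ for each $c=0,\dots,q$, and add unused regions to reach $n$. Seat counts lie in $[1,K]$ and $P<K$, so every exchange from store $c-1$ to copy $c$, or from copy $c$ to store $c$, is downhill.

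Give every region one seat, and give the remaining $K-n\ge P+u$ seats to store $0$. For $c=1,\dots,q$, raise copy $c$ to level one in its unscaled populations, run it, and lower it again to one seat per region. All its inputs come from store $c-1$, and all its outputs go to store $c$. Each copy takes and passes on the same number of seats, at most $P+u$. This is a sequence of at least $qT$ improving exchanges. ∎

### 4.2. Upper bound

The exponent $3/2$ cannot be increased while the dependence on $n$ remains polynomial.

**Theorem 4.** *For every divisor criterion, $\widehat T_d(n,K)=O(n^{5/2}K^{3/2}\log K)$, with an absolute constant.*

*Proof.* Every slot of region $i$ that is used by an exchange has price in $[1/p_i,K/p_i]$. For an integer $g$, let $\nu_g$ be the number of regions for which this interval meets $(2^{g-1},2^{g+2}]$. Then $\nu_g\le n$ and $\sum_g\nu_g=O(n\log K)$. It suffices to show that $O(\nu_g^{5/2}K^{3/2})$ exchanges start from a price in $(2^g,2^{g+1}]$. We rescale so that $g=0$, assume $\nu=\nu_g\ge1$, and count only the slots of these $\nu$ regions.

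*Cells.* Put $\sigma=4\lceil\sqrt{K/\nu}\rceil$. For $\sigma-2\le c\le2\sigma+1$, *cell* $c$ is the price interval $(c/\sigma,(c+1)/\sigma]$, which lies in $(1/2,4]$. The *central* cells, with $\sigma\le c<2\sigma$, partition $(1,2]$. Let $N_c$ be the number of seats in cell $c$, with $N_c=0$ for all other indices.

The number of slots of region $i$ in a cell differs from $p_i/\sigma$ by at most two. A region with a seat in some cell has $p_i\le2x_i$. Hence
$$N_c\le2K/\sigma+2\nu=O(\sqrt{\nu K}).$$
A region with a seat in cell $c+1$ occupies all its slots in cell $c-1$. For $\sigma-1\le c\le2\sigma$, every region thus contributes at least $-4$ to $N_{c-1}-N_{c+1}$, and
$$A_c:=N_{c-1}-N_{c+1}+7\nu\ge3\nu.$$

Suppose that region $i$ takes part in an exchange with both slots in a central cell $c$. Then it occupies all its slots in cell $c-1$ and none in cell $c+1$, so it contributes at least $p_i/\sigma-2$ to $N_{c-1}-N_{c+1}$. It follows that
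$$\text{region } i \text{ has at most } A_c \text{ slots in cell } c. \tag{10}$$

*Moves between cells.* Decompose the descent of a seat during an exchange into *hops*. A hop at $c$ goes from cell $c$ to cell $c-1$, and the hops at $2\sigma+2$ and $\sigma-2$ enter and leave the collection of cells. Each seat hops at most once at each $c$. At intermediate stages, the counts differ from those before the exchange by at most one in two entries. Thus $1\le A_c=O(\sqrt{\nu K})$ throughout.

Consider
$$\Phi=\sum_c(N_c+N_{c+1})^2=O(K\sqrt{\nu K}).$$
A hop at $c\in[\sigma,2\sigma]$ changes $\Phi$ by
$$2(N_{c-2}+N_{c-1}-N_c-N_{c+1}+1)=2(A_{c-1}+A_c)-28\nu+2.$$
There are $O(K\sigma)$ such hops. The other hops number at most $4K$, and each changes $\Phi$ by $O(\sqrt{\nu K})$. Therefore,
$$\sum_{c=\sigma}^{2\sigma}\ \sum_{\text{hops at }c}(A_{c-1}+A_c)=O(\nu^{1/2}K^{3/2}), \tag{11}$$
where the values are taken just before each hop.

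For a central cell, $A_c$ increases by one at hops at $c$ and $c+1$, and decreases by one at hops at $c-1$ and $c+2$. List its successive values. The values preceding increases are counted in (11). Every decrease from $y+1$ to $y$ can be paired with a distinct earlier increase from $y$ to $y+1$, with at most one exception for each $y$ below the initial value. The exceptions and the final value contribute $O(\nu K)$ per cell. Hence the entries of all these lists have sum
$$O(\nu^{1/2}K^{3/2}+\sigma\nu K)=O(\nu^{1/2}K^{3/2}). \tag{12}$$

*Moves within a cell.* Split each list into consecutive runs, where a run beginning with the value $A$ has $A$ entries. The last run may be shorter. During such a run, $A_c<2A$, and at most $A$ seats enter cell $c$.

By (10), all exchanges within the cell during the run use a fixed set of at most $2\nu A$ slots. They involve at most $2\nu A+A$ seats, and no seat visits a slot twice. So there are at most $6\nu^2A^2$ of them.

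The entries of a complete run have sum at least $A^2/2$, and the last run of a list has $A^2=O(\nu K)$. By (12), there are $O(\nu^{5/2}K^{3/2})$ exchanges within central cells. Every other exchange starting in a central cell makes a hop, so there are $O(K\sigma)$ of those. ∎

## 5. Application to selfish load balancing

Suppose that $J$ unit jobs are assigned to $n$ machines of speeds $p_i$. If machine $i$ has $y_i$ jobs, each of them has cost $y_i/p_i$. A job that moves from $i$ to $j$ makes a *better response* if $(y_j+1)/p_j<y_i/p_i$. With $x=y+\mathbf 1$ and $K=J+n$, these moves are exactly the improving exchanges of the Adams method. Theorems 3 and 4 therefore give the following.

**Corollary 2.** *For $2\le n\le J$, every better-response sequence has length $O(n^{5/2}J^{3/2}\log J)$. There are instances with $n=J^{o(1)}$ and better-response sequences of length $J^{3/2-o(1)}$. Hence the infimum of the exponents $\beta$ for which a bound $\mathrm{poly}(n)\,J^\beta$ holds is $3/2$.*

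For related machines, this lowers the exponent two in the bound of [4]. It also shows that no bound $O(nJ)$ holds for better responses in singleton congestion games, even for symmetric games with linear costs.

## 6. Conclusion

Every sequence of exchanges guided by the inverse-optimal weights has length $O(nK\log n)$, and the Adams method attains this order. Sequences that merely decrease $F$ can be polynomially longer. The difference comes from the normalization $\sum_iw_i=n$, which limits the total decrease of the logarithm of the threshold to $\ln n$.

Two gaps remain. The matching lower bound for guided exchanges is proved only for the Adams method and in the range of Corollary 1. For improving exchanges, the exponent of $K$ is determined but that of $n$ is not, and it is open whether $\widehat T_d(n,K)\le nK^{3/2+o(1)}$.
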